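\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\CalE}{Cal}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\Var}{Var}

\title{Self-calibrating priors for abnormal segments\\ in multiple Gaussian time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian methods for finding abnormal segments report, for each position, a probability that it is abnormal. We ask when such probabilities can be calibrated for every fixed arrangement of segments, even though no label is ever observed. The data are $d$ series of length $n$ with independent standard Gaussian noise. At each abnormal position at least $k$ of the means are shifted, by amounts whose sizes lie in a fixed bounded range away from zero. For $d\le n^{1-\zeta}$, with $\zeta>0$ fixed, we prove that uniform asymptotic calibration is possible if and only if $k^2(\log n)^3/d\to\infty$. Above this threshold it is achieved by an exact posterior, with no asymptotic loss of accuracy. Every prior on these configurations is within total variation distance $n^{-c}$ of one whose posterior is, at every configuration, asymptotically calibrated and as accurate as the best of any $M$ given procedures, provided $d\log^2(eM)\le n^{1-\zeta}$. Nothing is assumed about the lengths or positions of the segments, or about the stability of the procedures. The prior comes from a fixed-point theorem. For procedures that use the data locally we also give an explicit recalibration.
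\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the meaning of the probabilities that a Bayesian method attaches to abnormal segments in multiple time series. Most of the time every series sits at a known baseline, but over certain intervals the means of a few of the series move away from it. A Bayesian analysis gives each position a probability of lying in such an interval. These probabilities are calibrated if, among the positions given probability near $0.7$, about $70\%$ are abnormal, and likewise at every other level.

The motivating application is the detection of copy number variants (CNVs), where positions are probes along a genome and series are individuals. Scan statistics for variants with few carriers were developed by \citet{jeng}, and \citet{chan} found the detection boundary. \citet{bard} introduced a Bayesian method, BARD, with a renewal process prior for the segments. They put forward the quantification of uncertainty as its main novelty, and their simulations suggest that its probabilities are well calibrated. Their theory keeps the length $n$ fixed and lets the number of series $d$ grow, with a proportion $\alpha$ of carriers such that $d\alpha^2\to\infty$. It concerns probabilities that tend to $0$ or $1$, so it leaves the calibration claim open.

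A posterior is calibrated on average over its own prior. However, the CNVs in a sample of genomes are not drawn from a renewal process, and real data come with no labels from which to make a calibration plot. We therefore ask for a prior whose posterior is calibrated at \emph{every fixed} configuration. Calibration alone is a weak requirement, since a constant equal to the abnormal fraction satisfies it. So we also ask that the posterior be as accurate as the methods it is to replace.

We answer this question for independent standard Gaussian noise, shifts with sizes in a fixed interval $[a,b]\subset(0,\infty)$, and $d\le n^{1-\zeta}$. Suppose each abnormal position has at least $k=\alpha d$ carriers, and put
\begin{equation}\label{eq:lambda}
\lambda=\frac{k^2(\log n)^3}{d}=d\alpha^2(\log n)^3 .
\end{equation}
If $\lambda$ stays bounded then no method, Bayesian or otherwise, is uniformly calibrated. If $\lambda\to\infty$ then any prior on these configurations can be repaired by moving a polynomially small part of its mass. At every configuration the repaired posterior is asymptotically calibrated, and matches the best in hindsight of any $M$ procedures fixed in advance, as long as $d\log^2(eM)\le n^{1-\zeta}$. This includes the range $(\log n)^{-3}\ll d\alpha^2\ll1$, where an isolated abnormal position with $k$ random carriers cannot be detected even if we are told where to look. When $d\ge(\log n)^3$ and $k$ is at most a small multiple of $(d\log n)^{1/2}$, we show that the best calibration error decays exponentially in $\lambda^{1/4}$.

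Calibration has been studied mostly for sequential prediction. There a Bayesian expects to be calibrated \citep{dawid}, but \citet{oakes} showed that no prior is calibrated for all sequences. Randomising or smoothing removes the obstacle \citep{fostervohra,kakade}, and calibration can be combined with accuracy against given competitors \citep{hebert,gopalan,fosterhart}. Our error criterion is adapted from this literature, whose methods all learn from observed outcomes. When the states are hidden, the guarantees for hidden Markov models of \citet{suncai} and \citet{abraham} assume that the states really are Markov. Frequentist methods such as that of \citet{davis} control an error rate at fixed configurations, but do not attach probabilities to positions.

The closest results on accuracy at a fixed hidden sequence come from compound decision theory. \citet{robbins} competes with rules that treat positions separately, and \citet{dude} compete with short sliding windows over finite alphabets. For the binary symmetric channel, \citet{ordentlich} uses randomisation to match the better of two arbitrary denoisers. Here the competitors are arbitrary and may be super-polynomially many, the dimension grows, and the output is a calibrated posterior.

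Our proofs borrow three ideas. The first is to use a fixed point to turn a statement that holds on average under every prior into one that holds everywhere under some prior. This appears in \citet{kakade}, and was applied to the coverage of credible sets by \citet{muller} and \citet{duanmu}. The second is that revealing a few labels changes most posterior marginals very little. Such results are usually proved after randomly perturbing the observations \citep{montanari}. We need one for every prior, with no perturbation, and for the indicator that a $d$-dimensional mean is zero. This is the main technical step (Lemma~\ref{lem:side}). The third is the use of Fourier and polynomial approximation to estimate a null proportion \citep{jin,carpentier}. For $k=1$ our threshold, $d\approx(\log n)^3$, is the Gaussian counterpart of the known one for noisy population recovery \citep{psw,dos}.

Section~\ref{sec:model} sets out the model and the error criteria. In Section~\ref{sec:inference} we prove a finite-sample existence theorem for self-calibrating priors, and give the explicit recalibration. Section~\ref{sec:asymptotics} derives the threshold and the lower bounds, and Section~\ref{sec:discussion} discusses what remains open. Supporting lemmas are in the appendices.

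\section{The Model}
\label{sec:model}

\subsection{Hidden configuration and likelihood}

Let $n\ge2$. We observe $Y=(Y_1,\ldots,Y_n)$, where
\[
Y_t=x_t+Z_t\in\R^d,
\]
and the $Z_t$ are independent $N(0,I_d)$ vectors. The array $x=(x_1,\ldots,x_n)$ is the \emph{configuration}. It is fixed, and $\E_x$ denotes expectation over the noise and any auxiliary randomisation. Put
\[
B_t=\one\{x_t\ne0\},\qquad N_t=1-B_t,\qquad \bar B=\frac1n\sum_{t=1}^nB_t .
\]
Thus $B_t$ indicates an abnormal position and $\bar B=\bar B(x)$ is the abnormal fraction.

We assume that $x$ belongs to a known compact set $\X\subset\R^{n\times d}$ on which the non-zero vectors $x_t$ are bounded away from zero. Each $B_t$ is then continuous on $\X$. A prior $\Pi$ on $\X$ gives the posterior probabilities
\begin{equation}\label{eq:post}
q^\Pi_t(y)=\frac{\int B_t(x)e^{-|y-x|^2/2}\,\Pi(\mathrm{d}x)}{\int e^{-|y-x|^2/2}\,\Pi(\mathrm{d}x)},
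\end{equation}
where $|\cdot|$ is the Euclidean norm.

\subsection{Evaluating probabilities}

A \emph{procedure} is a measurable map from the data to $[0,1]^n$. The calibration error of its output $q$ is
\[
\CalE(q)=\sup_I\Big|\frac1n\sum_{t=1}^n\one\{q_t\in I\}(B_t-q_t)\Big|,
\]
where $I$ ranges over all intervals. This measures the calibration plot of the data set in hand, with no averaging over replicates.

Now fix a \emph{list} of procedures $f_1,\ldots,f_M$, with $f_1\equiv1$. These could be BARD with different hyper-parameters, the segmentations returned by scan statistics, or indicators of genomic regions. Define
\begin{equation}\label{eq:err}
\Err(q)=\max_{j\le M}\ \sup_I\Big|\frac1n\sum_{t=1}^nf_{j,t}(Y)\one\{q_t\in I\}(B_t-q_t)\Big| .
\end{equation}
So $\Err$ is small when $q$ remains calibrated on the positions picked out by any member of the list. Writing $\bar q=n^{-1}\sum_tq_t$, we have
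\begin{equation}\label{eq:chain}
|\bar q-\bar B|\le\CalE(q)\le\Err(q)\le1 .
\end{equation}
We show in Section~\ref{sec:seg} that $\Err$ also controls accuracy.

\subsection{CNV example}

Fix $0<a\le b$. For $1\le k\le d$, let $\X(n,d,k)$ be the set of configurations in which every entry is zero or has modulus in $[a,b]$, and every $x_t$ is zero or has at least $k$ non-zero entries. Segments may have any lengths, may abut or overlap, and may mix gains with losses. The BARD prior is supported on this set if its shifts have sizes in $[a,b]$ and each abnormal segment is conditioned to have at least $k$ carriers.

\section{Inference}
\label{sec:inference}

\subsection{Surrogate labels}

As the labels are never seen, we need a statistic that can stand in for them on average. It may be far too noisy to classify any one position.

Let $\ell$ divide $n$, and cut the positions into consecutive blocks of length $\ell$. Write $J(t)$ for the block containing $t$. For a block $J$, let $x_J$ and $Y_J$ be the corresponding parts of $x$ and $Y$, and let $N_J=\one\{x_J=0\}$. Given $h:\R^{\ell\times d}\to\R$, put $g(x_J)=\E_xh(Y_J)$. We call $h$ a \emph{$(\delta,V)$-surrogate} if, for all $x\in\X$, we have $\E_xh(Y_J)^2\le V^2$ for every block and
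\begin{equation}\label{eq:surrogate}
\frac1n\sum_{t=1}^n\Big\{|N_t-N_{J(t)}|+|N_{J(t)}-g(x_{J(t)})|\Big\}\le\delta\bar B(x).
\end{equation}
When $\ell=1$, condition \eqref{eq:surrogate} holds if $g(0)=1$ and $|g|\le\delta$ at every abnormal mean. For a single series with a known shift $a$ we can take $h(y)=1-y/a$ and $\delta=0$.

Longer blocks are useful for long, faint segments. Suppose every abnormal segment has constant mean and length at least $L$. Suppose also that some test on one block has size at most $1/2$ and type II error at most $\delta'$ against each abnormal mean. Let $h$ be the indicator of acceptance divided by its null probability. In the sum in \eqref{eq:surrogate}, normal blocks contribute nothing and blocks inside a segment contribute at most $2\delta'$ per position. At most two blocks straddle the ends of each segment, and they contribute at most $3$ per position. So $h$ is a $(2\delta'+6\ell/L,\,2)$-surrogate. The test needs no correction for scanning over positions.

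\subsection{Self-calibrating priors}

\begin{theorem}\label{thm:main}
Suppose there is a $(\delta,V)$-surrogate with block length $\ell$ and $\delta\le1/2$. Take any prior $\Pi_0$ on $\X$, any list of $M$ procedures and any $\varepsilon\in(0,1)$. Then there is a prior $P$ on $\X$ such that $\Pi=(1-\varepsilon)\Pi_0+\varepsilon P$ satisfies
\[
\E_x\Err(q^\Pi)\le4\delta\bar B(x)+16r\qquad\text{for every }x\in\X,
\]
where
\[
r=\left\{\frac{(2+V)^2\,\ell\,\log(2Mn^2)}{\varepsilon^2}\sqrt{\frac dn}\right\}^{1/4}.
\]
\end{theorem}

\begin{proof}
We may assume $r\le1$. For priors $P$ and $Q$ on $\X$, put $\Pi_P=(1-\varepsilon)\Pi_0+\varepsilon P$ and
\[
F(P,Q)=\int\Big\{(1-\delta)\E_x\Err(q^{\Pi_P})-2\delta\bar B(x)\Big\}\,Q(\mathrm{d}x).
\]
We first show that $F(P,P)\le8r$ for every $P$.

Let $C$ be Bernoulli with mean $\varepsilon$. Draw $X$ from $P$ if $C=1$ and from $\Pi_0$ if $C=0$, and let $Y=X+Z$. Then $q=q^{\Pi_P}(Y)$ satisfies $q_t=\E(B_t\mid Y)$. Given $Y$, consider the vectors $\psi$ with entries
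\[
\psi_t=\pm f_{j,t}(Y)\one\{q_t\in I\},
\]
as the common sign, the index $j$ and the interval $I$ vary. Intervals cut out at most $n(n+1)/2+1\le n^2$ sets of positions, so there are at most $2Mn^2$ such vectors. The largest value of $n^{-1}\sum_t\psi_t(B_t-q_t)$ among them is $\Err(q)$.

A nearly worst $\psi$ can be found from a few labels. Put $A=\log(2Mn^2)$ and $m=\lceil A/r^2\rceil\le2A/r^2$. Draw positions $T_1,\ldots,T_m$ uniformly with replacement, independently of everything else. Let $\hat\psi$ maximise $m^{-1}\sum_i\psi_{T_i}(B_{T_i}-q_{T_i})$, with ties broken by a fixed rule. The summands lie in $[-1,1]$, and the set of vectors is closed under a change of sign. By Hoeffding's maximal inequality, given $(C,X,Y)$ the largest absolute difference between a sample average and the corresponding full average has expectation at most $(2A/m)^{1/2}\le\sqrt2\,r$. Hence
\begin{equation}\label{eq:sample}
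\E\{C\Err(q)\}\le\E\Big\{\frac Cn\sum_t\hat\psi_t(B_t-q_t)\Big\}+3\varepsilon r .
\end{equation}

Now condition on $T_1,\ldots,T_m$. Set $\Theta=*$ if $C=0$, and $\Theta=(B_{T_1},\ldots,B_{T_m})$ if $C=1$. Then $\Theta$ takes at most $K=2^m+1$ values, and $\log K+2\le4m$. The vector $C\hat\psi$ is a function of $(\Theta,Y)$ that vanishes when $\Theta=*$. By Lemma~\ref{lem:side}, the expectation on the right of \eqref{eq:sample} is at most
\[
\delta\,\E\{C(\bar B+\bar q)\}+(2+V)\big(12\,\ell m\sqrt{d/n}\big)^{1/2}.
\]
The last term equals $\varepsilon(12mr^4/A)^{1/2}\le5\varepsilon r$. Also $\bar q\le\bar B+\Err(q)$ by \eqref{eq:chain}. Substituting into \eqref{eq:sample} and dividing by $\varepsilon$ gives $F(P,P)\le8r$.

We now use the inequality of \citet{fan}. It states that if $\mathcal P$ is a non-empty compact convex subset of a Hausdorff topological vector space, and $F:\mathcal P\times\mathcal P\to\R$ is lower semicontinuous in its first argument and quasi-concave in its second, then some $P\in\mathcal P$ has
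\[
\sup_QF(P,Q)\le\sup_QF(Q,Q).
\]
Let $\mathcal P$ be the set of priors on $\X$ with the weak topology. This set is convex, compact and metrisable, and $F$ is affine in $Q$. By \eqref{eq:post}, $q^{\Pi_P}(y)$ is continuous in $P$ for each $y$. Any set $\{t:q_t\in I\}$ is also cut out by an open interval of $\R$ whose end-points differ from every $q_t$, and that interval cuts out the same set from all vectors close to $q$. So \eqref{eq:err} is lower semicontinuous in $q$, and by Fatou's lemma $F$ is lower semicontinuous in $P$.

Thus some $P$ has $F(P,Q)\le8r$ for all $Q$. Take $Q$ to be the point mass at $x$ and use $1-\delta\ge1/2$.
\end{proof}

The sampled labels are only a device of the proof. The output $q^\Pi$ is the ordinary posterior given all the data, with no randomisation or sample splitting. The bias term is proportional to $\bar B$, so the bound remains informative when abnormal positions are rare, provided $\bar B\gg r$.

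The repair does little harm if the original prior was right. The posteriors under $\Pi$ and $\Pi_0$ differ in total variation by at most $\Pr(C=1\mid Y)$. For data drawn from $\Pi_0$ this has mean at most $\varepsilon/(1-\varepsilon)$.

\subsection{Estimating a segmentation}
\label{sec:seg}

For $f\in[0,1]^n$ and $\gamma>0$, define the Brier score and the asymmetric loss
\[
\Br(f)=\frac1n\sum_t(B_t-f_t)^2,\qquad
L_\gamma(f)=\frac1n\sum_t\big\{f_tN_t+\gamma(1-f_t)B_t\big\}.
\]
The second is the loss used by \citet{bard}. It leads to the segmentation $\hat b_t=\one\{q_t\ge1/(1+\gamma)\}$.

\begin{lemma}[Accuracy and false positives]\label{lem:acc}
For every $q\in[0,1]^n$, every data set, and all $\gamma>0$ and $u\in[0,1]$,
\begin{gather*}
\Br(q)\le\min_j\Br(f_j)+4\Err(q),\qquad
L_\gamma(\hat b)\le\min_jL_\gamma(f_j)+2(1+\gamma)\Err(q),\\
\Big|\sum_{t:q_t\ge u}N_t-\sum_{t:q_t\ge u}(1-q_t)\Big|\le n\Err(q).
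\end{gather*}
\end{lemma}

\begin{proof}
Let $f=f_j(Y)$. We have $(B_t-q_t)^2-(B_t-f_t)^2\le2(f_t-q_t)(B_t-q_t)$ and $q_t=\int_0^1\one\{q_t>u\}\dd u$, which give the first bound. For the second,
\[
L_\gamma(\hat b)-L_\gamma(f)=\frac1n\sum_t(\hat b_t-f_t)\{1-(1+\gamma)q_t\}+\frac{1+\gamma}n\sum_t(f_t-\hat b_t)(B_t-q_t),
\]
and no term of the first sum is positive. The third bound is a special case of \eqref{eq:err}.
\end{proof}

So the posterior of Theorem~\ref{thm:main} competes with whichever member of the list does best on the observed data, for all $\gamma$ at once. Its own estimate of the number of false positive positions is accurate at all thresholds, including thresholds chosen after seeing the data.

\subsection{Explicit recalibration}

Theorem~\ref{thm:main} does not give an algorithm. There is a simple one if we start from a procedure $f$ that is \emph{$\rho$-local}, meaning that $f_t$ depends only on those $Y_s$ with $|s-t|\le\rho$. An example is BARD run on windows with given hyper-parameters. The construction follows the loss-estimation idea of \citet{dude}.

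Let $h$ be a surrogate with $\ell=1$, and split $[0,1]$ into bins $I_1,\ldots,I_R$ of equal width. Form $Y^{(t)}$ from $Y$ by replacing $Y_t$ with a fresh $N(0,I_d)$ vector, independently for each $t$. Let $n_i$ be the number of positions with $f_t(Y)\in I_i$, and let $\nu_i$ be the number of these that are normal. We estimate $\nu_i$ by
\[
\hat\nu_i=\sum_{t=1}^nh(Y_t)\one\{f_t(Y^{(t)})\in I_i\}.
\]
If $f_t(Y)\in I_i$, the recalibrated probability $\hat q_t$ is the point of $[0,1]$ nearest to $1-\hat\nu_i/n_i$. This takes two local evaluations of $f$ and one evaluation of $h$ per position.

\begin{theorem}\label{thm:explicit}
Let $h$ be a $(\delta,V)$-surrogate with $\ell=1$. Let $f$ be chosen from $M$ given $\rho$-local procedures by any data-dependent rule, and hold this choice fixed while computing $\hat q$. Then for every $x\in\X$,
\[
\E_x\CalE(\hat q)\le\eta,\qquad\E_x\{\Br(\hat q)-\Br(f)\}\le\eta+1/R,
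\]
where $\eta=\delta\bar B(x)+(1+V)\{MR(4\rho+1)/n\}^{1/2}$.
\end{theorem}

\begin{proof}
First fix $f$. The array $Y^{(t)}$ is independent of $Y_t$, and has the same law as $Y$ if $N_t=1$. Therefore
\[
\E_x(\hat\nu_i-\nu_i)=\sum_t\{g(x_t)-N_t\}\Pr\{f_t(Y^{(t)})\in I_i\},
\]
and $\|\E_x(\hat\nu-\nu)\|_1\le n\delta\bar B$. The vector $\hat\nu-\nu\in\R^R$ is a sum of $n$ terms, each with mean squared norm at most $(1+V)^2$, and terms more than $2\rho$ apart are independent. So its centred version has mean squared $\ell_1$ norm at most $Rn(4\rho+1)(1+V)^2$. Bounding a maximum of $M$ squares by their sum shows that $\E_x\|\hat\nu-\nu\|_1\le n\eta$ for the chosen procedure.

Let $q^*$ equal the true frequency $1-\nu_i/n_i$ on bin $i$. Both $\CalE(\hat q)$ and $\Br(\hat q)-\Br(q^*)$ are at most $n^{-1}\sum_t|\hat q_t-q^*_t|\le\|\hat\nu-\nu\|_1/n$. Finally, $q^*$ minimises the Brier score among vectors that are constant on bins. Comparing it with the bin mid-points gives $\Br(q^*)\le\Br(f)+1/R$.
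\end{proof}

\section{Asymptotic Calibration}
\label{sec:asymptotics}

We now take $\X=\X(n,d,k)$ and find how few carriers can be allowed. With $\lambda$ as in \eqref{eq:lambda}, put
\[
\Lambda=\min\big\{\lambda^{1/4},\ (k\log n)^{1/2},\ \log n\big\}.
\]

\begin{theorem}\label{thm:upper}
Fix $\zeta\in(0,1)$. There are $c,C>0$, depending only on $a$, $b$ and $\zeta$, with the following property. Suppose $\Lambda\ge C$ and $d\log^2(eM)\le n^{1-\zeta}$. Then for every prior $\Pi_0$ on $\X(n,d,k)$ and every list of $M$ procedures there is a prior $\Pi\ge(1-n^{-\zeta/16})\Pi_0$ on $\X(n,d,k)$ such that
\[
\E_x\Err(q^\Pi)\le8e^{-c\Lambda}\bar B(x)+Cn^{-\zeta/20}\qquad\text{for every }x\in\X(n,d,k).
\]
\end{theorem}

\begin{proof}
An abnormal mean satisfies $ka^2\le|x_t|^2\le db^2$. Apply Lemma~\ref{lem:surrogate} with $\kappa=ka^2$ and $D=\lfloor c_1\log n\rfloor$, where $c_1>0$ is small enough that $6^De^{(1+b^2)D/4}\le n^{\zeta/16}$. As $\log n\ge\Lambda\ge C$, we may assume $D\ge\max\{1,(c_1\log n)/2\}$. We obtain a surrogate with $\ell=1$, $V=n^{\zeta/16}$ and
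\[
\delta=2\exp\Big[-\tfrac12\min\Big\{D,\ (\kappa D/4)^{1/2},\ \big(\kappa^2D^3/(16d)\big)^{1/4}\Big\}\Big]\le2e^{-c\Lambda}.
\]
This is at most $1/2$ if $C$ is large. Now use Theorem~\ref{thm:main} with $\varepsilon=n^{-\zeta/16}$. The condition on $d$ and $M$ gives $r^4=O(n^{-\zeta/4}\log n)$, so $r=O(n^{-\zeta/20})$.
\end{proof}

The next theorem applies to all methods, and to configurations of the simplest kind.

\begin{theorem}\label{thm:lower}
Fix an integer $L\ge1$. There are $c,C>0$, depending only on $a$ and $L$, such that the following holds when $n\ge C$, $d\ge(\log n)^2$ and $k\le c(d\log n)^{1/2}$. For every procedure $q$, randomised or not, some $x\in\X(n,d,k)$ has
\[
\E_x\CalE(q)\ge c\exp\big\{-C(\lambda^{1/4}+\lambda^{1/2}/k)\big\}-Cn^{-1/2}.
\]
In this $x$ all shifts equal $a$, and the abnormal segments have length $L$ and are separated by at least $L$ normal positions.
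\end{theorem}

\begin{proof}
Put $D=\lceil2\log n\rceil$, $\chi=e^{a^2L}-1$ and $W=\lfloor\{dD/(e^3\chi)\}^{1/2}\rfloor$. For suitable $c$ and $C$ our assumptions give $2\max(k,D)\le W\le d$. Lemma~\ref{lem:moments} provides distributions $G^+$ and $G^-$ on $\{0\}\cup\{k,\ldots,W\}$ whose first $D$ moments agree, with $G^-(\{0\})=0$ and
\[
G^+(\{0\})\ge c'\exp\big\{-C'(\lambda^{1/4}+\lambda^{1/2}/k)\big\}.
\]
Here we used $D(k/W)^{1/2}=O(\lambda^{1/4})$ and $D^2/W=O(\lambda^{1/2}/k)$.

Mark out $\lfloor n/(2L)\rfloor$ slots of length $L$ with gaps of length $L$. They cover at least a quarter of the positions. Independently for each slot, draw a number of carriers from $G^\pm$, choose that many series uniformly at random, and shift them by $a$ throughout the slot. This defines two priors on $\X(n,d,k)$. By Lemma~\ref{lem:tv}, the two laws of $Y$ are within total variation distance $ne^{-D}\le1/n$. So the two expectations of $\bar q$ differ by at most $1/n$, whereas those of $\bar B$ differ by at least $G^+(\{0\})/4$. Under one of the priors, therefore,
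\[
\E|\bar q-\bar B|\ge G^+(\{0\})/8-1/(2n).
\]
The same bound holds at some $x$ in its support, and \eqref{eq:chain} completes the proof.
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $a$, $b$ and $\zeta\in(0,1)$, and let $n\to\infty$ with $1\le k\le d\le n^{1-\zeta}$. The following are equivalent, where suprema are over $\X(n,d,k)$.
\begin{itemize}
\item[(i)] $k^2(\log n)^3/d\to\infty$.
\item[(ii)] Some sequence of procedures has $\sup_x\E_x\CalE(q)\to0$.
\item[(iii)] For every sequence of priors $\Pi_0$, and of lists with $d\log^2(eM)\le n^{1-\zeta}$, there are priors $\Pi$ within total variation distance $n^{-\zeta/16}$ of $\Pi_0$ such that $\sup_x\E_x\Err(q^\Pi)\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i) we have $\Lambda\to\infty$, so Theorem~\ref{thm:upper} gives (iii). Taking $M=1$ in (iii) gives (ii). If (i) fails then $\lambda$ is bounded along a subsequence. The conditions of Theorem~\ref{thm:lower} eventually hold along it, so (ii) fails.
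\end{proof}

The two theorems also give the rate. Suppose $(\log n)^3\le d\le n^{1-\zeta}$ and $k\le c_0(d\log n)^{1/2}$ for a small enough constant $c_0$. Then $\Lambda=\lambda^{1/4}\le c_0^{1/2}\log n$ and $\lambda^{1/2}/k\le1$, so for large $n$, with new constants,
\[
c\,e^{-C\lambda^{1/4}}\le\inf_q\sup_x\E_x\CalE(q)\le C\,e^{-c\lambda^{1/4}}.
\]

There is a marked difference between statements about regions and statements about individuals. If single carriers are allowed, the probability that a position is abnormal can be uniformly calibrated only when $d=o\{(\log n)^3\}$. The probability that a given individual is abnormal at a given position can be calibrated whenever $nd\to\infty$. To see this, read the array as one series of length $nd$ and apply Theorem~\ref{thm:upper} to $\X(nd,1,1)$, for which $\Lambda=\{\log(nd)\}^{1/2}$.

For one series, Theorem~\ref{thm:upper} allows $\log M$ to be any power of $n$ below $n^{1/2}$. Our last result shows that this exponent cannot be raised. The proof uses the random binning of \citet{slepian}.

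\begin{theorem}\label{thm:list}
Let $d=1$. There are $c,C>0$, depending only on $a$, such that for all large $n$ there is a list with $\log M\le C\sqrt n$ for which every procedure $q$ has $\max_{x\in\{0,a\}^n}\E_x\Err(q)\ge c$.
\end{theorem}

\begin{proof}
Let $B$ be uniform on $\{0,1\}^n$ and $Y=aB+Z$. Then $\iota=-\log\Pr(B\mid Y)$ is a sum of independent, identically distributed terms $\iota_t$, with mean $H>0$ and finite variance $s^2$. Put $v=\E\Var(B_t\mid Y_t)>0$ and choose $A>0$ with $4s^2/A^2\le v/8$. Let $K_1=\lceil e^{nH-A\sqrt n}\rceil$ and $K_2=\lceil e^{2A\sqrt n}\rceil$. Independently of $(B,Y)$, let $\Phi=(\Phi_1,\Phi_2)$ be a uniformly random map from $\{0,1\}^n$ to $\{1,\ldots,K_1\}\times\{1,\ldots,K_2\}$. Let $f_{u,j}(y)$ be a sequence of highest posterior probability among those mapped to $(u,j)$, or zero if there is none.

At most $e^\iota$ sequences are as probable as $B$. By Chebyshev's inequality and a union bound,
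\[
\Pr\{f_{\Phi(B)}(Y)\ne B\}\le\Pr(\iota>nH+A\sqrt n/2)+e^{-A\sqrt n/2}\le v/8+o(1).
\]

Next fix $t$, and let $\pi$ be the law of $B$ given $(Y,B_t)$. Let $\pi'$ be its restriction to sequences of $\pi$-probability at most $e^{-nH+A\sqrt n/2}$. The mass removed has expectation $\Pr(\iota-\iota_t<nH-A\sqrt n/2)\le v/8+o(1)$. Over the choice of $\Phi$, each of the $K_1$ masses in the image of $\pi'$ under $\Phi_1$ has variance at most $(\max\pi')/K_1$. So the expected $\ell_1$ distance between this image and a uniform measure of the same mass is at most $(K_1\max\pi')^{1/2}=o(1)$. Hence replacing $\Phi_1(B)$ by an independent uniform variable changes the law of $(\Phi,Y,B_t,\Phi_1(B))$ by at most $v/8+o(1)$ in total variation. It follows that
\[
\E\Var\{B_t\mid Y,\Phi,\Phi_1(B)\}\ge7v/8-o(1).
\]

For large $n$ we can therefore fix $\Phi$ and $u$ such that, given $\Phi_1(B)=u$, the smallest expected Brier score of any procedure exceeds $\Pr\{f_{\Phi(B)}(Y)\ne B\}$ by at least $v/2$. Take the list made of the constant $1$ and $f_{u,1},\ldots,f_{u,K_2}$. Under this conditional prior, every procedure has $\E\{\Br(q)-\min_j\Br(f_{u,j})\}\ge v/2$. Lemma~\ref{lem:acc} then gives $\E\Err(q)\ge v/8$.
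\end{proof}

\section{Discussion}
\label{sec:discussion}

For Gaussian shifts of sizes in $[a,b]$ and $d\le n^{1-\zeta}$, we have identified when abnormality probabilities can be calibrated without any model for where the segments lie. The only obstacle is the difficulty of estimating the overall abnormal fraction, and it disappears exactly when $d\alpha^2(\log n)^3\to\infty$. Beyond that point a small change to any prior gives a posterior that is asymptotically calibrated at every configuration, and as accurate as the best of a long list of competitors.

There are several limitations. We have not shown that the renewal prior of BARD is itself self-calibrating, with fixed or estimated hyper-parameters. The repaired prior depends on the list, and we have no efficient way to compute it. The recalibration of Theorem~\ref{thm:explicit} is computable, but it needs a local procedure and its output need not be a posterior. The constants in the upper and lower exponents do not match, and near the threshold the error decays slowly for every method.

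Finally, the results concern marginal probabilities under independent Gaussian noise of known variance. The lower bound needs no upper limit on $d$, but our positive result does, because of the factor $\sqrt d$ in Lemma~\ref{lem:info}. It would be useful to remove that limit, and to treat the heavier-tailed noise seen in CNV data.

\appendix

\section{Lemmas for Proof of Theorem \ref{thm:main}}

In this section $X$ is a random element of $\X$, and $\Theta$ is a random variable with at most $K$ values. Their joint law is arbitrary. We have $Y=X+Z$, with $Z$ independent of $(X,\Theta)$. For each value $v$ of positive probability, put $w_v(y)=\Pr(\Theta=v\mid Y=y)$. Define
\[
\I=\sum_v\E\frac{|\nabla w_v(Y)|^2}{w_v(Y)} .
\]
Let $\I_J$ be the same quantity with the gradient taken only in the coordinates of block $J$, so that $\I=\sum_J\I_J$.

The identity in the first proof is a form of de Bruijn's identity; see \citet{guo}. We bound it directly at the given noise level, which avoids averaging over noise levels.

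\begin{lemma}[Sensitivity of a posterior]\label{lem:info}
We have $\I\le(2nd)^{1/2}(\log K+2)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density on $\R^{n\times d}$. Put $p_v(y)=\E[\one\{\Theta=v\}\phi(y-X)]$ and $p=\sum_vp_v$, so that $p_v=pw_v$. Since $\sum_v\nabla w_v=0$,
\[
\sum_v\int\nabla p_v\cdot\nabla\log w_v=\sum_v\int(w_v\nabla p+p\nabla w_v)\cdot\frac{\nabla w_v}{w_v}=\I .
\]
The gradient $\nabla\log w_v(y)=\E(X\mid Y=y,\Theta=v)-\E(X\mid Y=y)$ is bounded, and the derivatives of $p_v$ have Gaussian tails. So we may integrate by parts. The Laplacian of $\phi$ at $z$ is $(|z|^2-nd)\phi(z)$, which gives
\[
\I=\E\big[(|Z|^2-nd)\{-\log w_\Theta(Y)\}\big].
\]
The first factor has $L^2$ norm $(2nd)^{1/2}$. The second is non-negative, and
\[
\Pr\{-\log w_\Theta(Y)>u\}=\sum_v\E\big[w_v(Y)\one\{w_v(Y)<e^{-u}\}\big]\le Ke^{-u}.
\]
It is thus stochastically smaller than $\log K$ plus a standard exponential variable, and has $L^2$ norm at most $\log K+2$. The Cauchy--Schwarz inequality gives the result.
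\end{proof}

\begin{lemma}[Effect of side information]\label{lem:side}
Suppose $h$ is a $(\delta,V)$-surrogate with block length $\ell$, and let $q_t=\E(B_t\mid Y)$. Let $\psi^v_t(y)\in[-1,1]$ be measurable functions, with $\psi_t^*\equiv0$ for a distinguished value $*$. Then
\[
\Big|\frac1n\sum_t\E\big\{\psi^\Theta_t(Y)(B_t-q_t)\big\}\Big|
\le\delta\,\E\big[\one\{\Theta\ne*\}(\bar B+\bar q)\big]+(2+V)\Big\{3\ell(\log K+2)\sqrt{d/n}\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $t$, let $J=J(t)$, and drop the subscript $t$ from $\psi$. Let $\bar\psi^v$ be the average of $\psi^v(Y)$ when $Y_J$ is replaced by standard normal noise. It depends only on $Y_{-J}$, the data outside the block. Put $\Delta_v=\one\{\Theta=v\}-w_v(Y)$. Since $\E(\Delta_v\mid Y)=0$ and $\E(B_t\mid Y)=q_t$,
\begin{equation}\label{eq:start}
\E\{\psi^\Theta(B_t-q_t)\}=\sum_{v\ne*}\E(\psi^vB_t\Delta_v)=-\sum_{v\ne*}\E\big[\{N_t\psi^v-h(Y_J)\bar\psi^v\}\Delta_v\big].
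\end{equation}
In the second step we added a function of $Y$ to the factor multiplying $\Delta_v$. Now write
\begin{align*}
N_t\psi^v-h(Y_J)\bar\psi^v&=(N_t-N_J)\psi^v+\{N_J-g(X_J)\}\bar\psi^v+\xi_v,\\
\xi_v&=N_J(\psi^v-\bar\psi^v)+\{g(X_J)-h(Y_J)\}\bar\psi^v .
\end{align*}

Consider the two terms other than $\xi_v$. We have $\sum_{v\ne*}|\Delta_v|\le\one\{\Theta\ne*\}+\Pr(\Theta\ne*\mid Y)$. So by \eqref{eq:surrogate} their contribution to \eqref{eq:start}, averaged over $t$, has modulus at most
\[
\delta\,\E\big[\bar B\,\one\{\Theta\ne*\}+\bar B\Pr(\Theta\ne*\mid Y)\big]=\delta\,\E\big[\one\{\Theta\ne*\}(\bar B+\bar q)\big].
\]

To deal with $\xi_v$, let $\mathcal G$ be the $\sigma$-field generated by $(X,\Theta,Y_{-J})$. Given $\mathcal G$, the block $Y_J$ is normal with mean $X_J$ and identity covariance, and it is pure noise when $N_J=1$. Therefore $\E(\xi_v\mid\mathcal G)=0$. With $\bar w_v=\E\{w_v(Y)\mid\mathcal G\}$, it follows that $\E(\xi_v\Delta_v)=-\E[\xi_v\{w_v(Y)-\bar w_v\}]$. Also $|\xi_v|\le2+|h(Y_J)-g(X_J)|$ for every $v$, so
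\begin{equation}\label{eq:xi}
\Big|\sum_{v\ne*}\E(\xi_v\Delta_v)\Big|\le(2+V)\big\{\E\|w(Y)-\bar w\|_1^2\big\}^{1/2}.
\end{equation}

Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G$. Probability vectors satisfy $\|w-w'\|_1\le2\|\sqrt w-\sqrt{w'}\|_2$. By Jensen's inequality and the Gaussian Poincar\'e inequality,
\[
\E\|w(Y)-\bar w\|_1^2\le\E\|w(Y)-w(Y')\|_1^2\le8\sum_v\E\Var\big\{\sqrt{w_v(Y)}\mid\mathcal G\big\}\le2\I_J .
\]
There are $n/\ell$ blocks, so the average of \eqref{eq:xi} over $t$ is at most $(2+V)(2\ell\I/n)^{1/2}$. Lemma~\ref{lem:info} completes the proof.
\end{proof}

\section{Lemmas for Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}

We write $T_D$ for the Chebyshev polynomial of degree $D$.

\begin{lemma}[A surrogate for rare variants]\label{lem:surrogate}
Let $D\ge1$ be an integer and $\kappa>0$. Put $W=4\max\{D,(dD)^{1/2}\}$ and $z_0=\min(1,\kappa/W)$. There is a function $h:\R^d\to\R$ such that, for $Y\sim N(\theta,I_d)$,
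\begin{itemize}
\item[(i)] $\E h(Y)=1$ if $\theta=0$;
\item[(ii)] $|\E h(Y)|\le2\exp(-D\sqrt{z_0}/2)$ if $|\theta|^2\ge\kappa$;
\item[(iii)] $\{\E h(Y)^2\}^{1/2}\le6^D\exp\{D(1+|\theta|^2/d)/4\}$ for all $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau=T_D(1+z_0/2)$. Then $\tau\ge1$ and $\tau\ge\frac12(1+\sqrt{z_0})^D\ge\frac12\exp(D\sqrt{z_0}/2)$. Define
\[
S(z)=\frac1\tau\,T_D\Big(1+\frac{z_0-z}2\Big)\Big(\frac{\sin z}z\Big)^D ,
\]
so that $S(0)=1$. For $z_0\le z\le z_0+4$ the argument of $T_D$ lies in $[-1,1]$. For $z>z_0+4$ its modulus is between $1$ and $z/2$, so the Chebyshev factor has modulus at most $z^D$. Hence $|S(z)|\le1/\tau$ for all $z\ge z_0$. We will construct $h$ with $\E h(Y)=S(|\theta|^2/W)$, which gives (i) and (ii).

Write $T_D(y)=2^{D-1}\prod_i(y-y_i)$ with $|y_i|\le1$. After substituting $y=1+(z_0-z)/2$, each linear factor has coefficients whose moduli sum to at most $3$. So $S$ is a linear combination of the functions
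\[
z^j(\sin z/z)^D=(\sin z)^j(\sin z/z)^{D-j},\qquad0\le j\le D,
\]
with coefficients whose moduli sum to at most $6^D$. Both $\sin z$ and $\sin z/z$ are Fourier transforms of complex measures on $[-1,1]$ of total variation $1$. It follows that
\[
S(s/W)=\int e^{ius}\,\sigma(\mathrm{d}u),
\]
where $\sigma$ has total variation at most $6^D$ and is supported on $|u|\le D/W$. On this support $|u|\le1/4$ and $4u^2\le D/(4d)$.

For complex $v$ with real part below $1/2$, and with principal branches,
\begin{equation}\label{eq:mgf}
\E e^{v|Y|^2}=(1-2v)^{-d/2}\exp\{v|\theta|^2/(1-2v)\}.
\end{equation}
Taking $v=iu/(1+2iu)$ shows that
\[
h_u(y)=(1+2iu)^{-d/2}\exp\{iu|y|^2/(1+2iu)\}
\]
has mean $e^{iu|\theta|^2}$. Also $|h_u(y)|^2\le e^{4u^2|y|^2}$. For $|u|\le1/4$, \eqref{eq:mgf} then gives $\E|h_u(Y)|^2\le\exp\{8u^2(d+|\theta|^2)\}$. Let $h$ be the real part of $\int h_u\,\sigma(\mathrm{d}u)$. It has the required mean, and (iii) follows from Minkowski's inequality.
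\end{proof}

The next lemma uses a theorem of \citet{coppersmith}: there is an absolute constant $C_0$ such that a real polynomial of degree at most $D$, bounded in modulus by $1$ at $N+1$ consecutive integers with $N\ge D$, is bounded in modulus by $C_0\exp(C_0D^2/N)$ on the interval they span. We combine it with Chebyshev extrapolation as in \citet{buhrman}.

\begin{lemma}[Matching moments]\label{lem:moments}
Let $k$, $D$ and $W$ be positive integers with $W\ge2\max(k,D)$. There are distributions $G^+$ and $G^-$ on $\{0\}\cup\{k,\ldots,W\}$ whose first $D$ moments agree, such that $G^-(\{0\})=0$ and
\[
G^+(\{0\})\ge c\exp\big[-C\{D(k/W)^{1/2}+D^2/W\}\big]
\]
for absolute constants $c,C>0$.
\end{lemma}

\begin{proof}
Let $p$ be a real polynomial of degree at most $D$ with $|p(j)|\le1$ for $j=k,\ldots,W$. By the theorem above and the extremal property of $T_D$ outside $[-1,1]$,
\[
|p(0)|\le C_0e^{2C_0D^2/W}\,T_D\Big(1+\frac{2k}{W-k}\Big)\le C_0\exp\big\{2C_0D^2/W+3D(k/W)^{1/2}\big\}=:\Gamma,
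\]
where we used $T_D(1+2s)\le e^{2D\sqrt s}$ for $s\ge0$. By the Hahn--Banach theorem there are numbers $c_k,\ldots,c_W$ with $\sum_j|c_j|\le\Gamma$ such that $p(0)=\sum_jc_jp(j)$ for every polynomial of degree at most $D$. Let $\sigma$ be the signed measure with mass $1$ at $0$ and mass $-c_j$ at $j$. It integrates all these polynomials to zero. In particular its positive and negative parts have the same mass, which is at most $(1+\Gamma)/2$. Normalising the two parts gives $G^+$ and $G^-$.
\end{proof}

\begin{lemma}[Indistinguishable slots]\label{lem:tv}
Let $\chi=e^{a^2L}-1$, and suppose $W\le d$ and $\chi W^2/d\le e^{-3}D$. Let $G^+$ and $G^-$ be distributions on $\{0,\ldots,W\}$ whose first $D$ moments agree. In a slot of $L$ positions, shift by $a$ a uniformly chosen set of series whose size is drawn from $G^\pm$. Then the two laws of the data in the slot are within total variation distance $e^{-D}$.
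\end{lemma}

\begin{proof}
Put $\xi_i=\exp(a\sum_tY_{t,i}-a^2L/2)-1$, where the sum is over the slot. Under pure noise the $\xi_i$ are independent with mean $0$ and variance $\chi$. Their elementary symmetric polynomials $e_m$ are therefore orthogonal, with $\E e_m^2=\binom dm\chi^m\le(d\chi)^m/m!$.

A carrier set $U$ has likelihood ratio $\prod_{i\in U}(1+\xi_i)$. Its average over the sets of size $j$ is
\[
\sum_{m=0}^d\pi_m(j)e_m,\qquad\pi_m(j)=\frac{j(j-1)\cdots(j-m+1)}{d(d-1)\cdots(d-m+1)} .
\]
Each $\pi_m$ is a polynomial of degree $m$, and $0\le\pi_m(j)\le(W/d)^m$ for $j=0,\ldots,W$. When we subtract the likelihood ratios for $G^+$ and $G^-$, the terms with $m\le D$ cancel. The squared $L^2$ norm of the difference is thus at most
\[
\sum_{m>D}\frac{(\chi W^2/d)^m}{m!}\le\sum_{m>D}e^{-2m}\le e^{-2D},
\]
using $m!\ge(m/e)^m$. The total variation distance is at most this $L^2$ norm.
\end{proof}

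\end{document}
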